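# Quantization-Based Optimization: Exact Resolution Schedules for Global Convergence without Hessian Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly which monotone schedules drive the Langevin model of quantization-based optimization to the global minimum of every Lipschitz objective of depth at most $D$. In dimension $n\ge2$, with inverse temperature $\beta(t)$, the necessary and sufficient condition is
$$\sum_k\Big(\int_{\{2^k\le\beta(t)<2^{k+1}\}}\beta(t)^{1-2n}e^{-D\beta(t)}\,dt\Big)^{1/2}=\infty .$$
No integral test is equivalent to it. We also give the exact condition for objectives with a Hölder or Lipschitz gradient. For smooth objectives with arbitrary degeneracies, the exact condition is $\int\beta^{-(n+1)/2}e^{-D\beta}dt=\infty$. Schedules may jump, so the results apply directly to quantized resolutions.

## 1 Introduction

Seok and Cho [14] model their quantized search by the stochastic differential equation (SDE)
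$$dX_t=-\nabla f(X_t)\,dt+\sqrt{C_q}\,Q_p^{-1}(t)\,dW_t. \tag{1}$$
Their main theorem [14, Theorem 6] asserts weak convergence to the global minimum of a smooth Lipschitz objective, with no Hessian condition, when $Q_p^{-1}(t)=C_o/\log(t+2)$.

Equation (1) is the annealing diffusion of [4, 6] at inverse temperature $\beta=2Q_p^2/C_q$. On a finite state space, Hajek [7] proved that monotone annealing succeeds exactly when $\sum_te^{-D\beta(t)}=\infty$, where $D$ is the largest depth of a non-global minimum. For diffusions with smooth potentials, the leading constant of a logarithmic schedule was identified in [8, 9], and faster schedules were studied in [11]. Fournier and Tardif [5] proved convergence for logarithmic schedules strictly slower than the critical one, assuming at infinity only coercivity and integrability of a Gibbs weight.

Finer results require information about the landscape. Capacity asymptotics are known for nondegenerate saddles [3] and for certain degenerate ones [1]. At the critical constant, Wang and Zhu [16] give an integral test for repeated crossings between two global wells, under prescribed asymptotics for the capacity and the well masses.

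In this study, we settle the question addressed by the theorem of [14]: which schedules succeed when only the regularity and the depth of $f$ are known? Theorems 6 and 7 give necessary and sufficient conditions over all monotone schedules, under the growth assumption of [5]. They contain the convergence theorem of [5], extend it to nonsmooth objectives, and resolve the critical regime. To our knowledge, no exact condition was known for any of these classes. They also show that the schedule in [14] is too fast, so that theorem fails as stated.

## 2 Preliminaries

### 2.1 Definitions of schedules and objectives

**Definition 1.** A *schedule* is a nondecreasing right-continuous function $\beta:[0,\infty)\to(0,\infty)$ with $\beta(t)\to\infty$. It determines $Q_p$ through $\beta=2Q_p^2/C_q$, so the noise coefficient in (1) is $\sqrt{2/\beta(t)}$. We set $I_k=\{t:2^k\le\beta(t)<2^{k+1}\}$.

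**Assumption 1.** The function $f:\mathbf R^n\to\mathbf R$ is locally Lipschitz, $\min f=0$, $f(x)\to\infty$ as $|x|\to\infty$, and $\int e^{-\alpha f}dx<\infty$ for some $\alpha>0$.

**Definition 2.** Let $H(x)$ be the infimum of $\max_\gamma f$ over continuous paths $\gamma$ from $x$ to $\{f=0\}$. The *depth* of $f$ is $\sup_x(H(x)-f(x))$. For $D>0$ we consider three kinds of classes.

- $\mathcal F_1(D)$ consists of the functions satisfying Assumption 1 with depth at most $D$.
- For $1<s\le2$, $\mathcal F_s(D)$ is the subclass whose gradient is locally Hölder with exponent $s-1$.
- $\mathcal F_\infty(D)$ is the subclass of $C^\infty$ functions.

### 2.2 Global convergence

We set $\nabla f=0$ on the null set where $f$ is not differentiable. By Girsanov's theorem, (1) has a weak solution, unique in law up to explosion. Throughout, a solution means a non-exploding one. This is automatic when $f$ is globally Lipschitz, and also in the setting of [5], by [5, Theorem 15].

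**Definition 3.** A solution *succeeds* if $f(X_t)\to0$ in probability. A schedule is *universal* for a class if every solution succeeds, for every $f$ in the class and every initial law.

When the minimizer $x^*$ is unique, success is weak convergence of $X_t$ to $x^*$.

## 3 Analysis of the dynamics

Assumption 1 is in force throughout. Proofs are in the appendix.

### 3.1 Fundamental dynamics under an arbitrary schedule

Let $p_t$ be the density of $X_t$. Given $a\in\mathbf R$, $\lambda>0$ and a Lipschitz function $\chi:\mathbf R^n\to[0,1]$, put
$$w_t=\lambda e^{-\beta(t)(f-a)},\qquad \phi_t=\Big(1+\frac{p_t}{w_t}\Big)^{-1/2},$$
$$G_\chi(t)=\int\chi^2\frac{p_tw_t}{p_t+w_t}\,dx,\qquad V(t)=\int_{\{f>a\}}w_t\,dx .$$

**Lemma 1.** If $0<t_1\le t_2$ and $\beta(t_1)\ge\alpha$, then
$$\big[G_\chi-V\big]_{t_1}^{t_2}\ \ge\ \int_{t_1}^{t_2}\frac1{\beta(t)}\int\big(4\chi^2|\nabla\phi_t|^2-|\nabla\chi|^2\big)w_t\,dx\,dt. \tag{2}$$

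The idea of differentiating an entropy relative to an unnormalized Gibbs weight comes from [5, Lemma 5]. Our functional is bounded and has a free level $a$. As a result, all changes of temperature together cost at most $V(t_1)$.

**Theorem 2.** For every schedule, the law of $f(X_t)$ converges weakly to a probability measure. Moreover, if $t_j\to\infty$ and Borel sets $Y_j$ satisfy $\beta(t_j)^n|Y_j|\to0$, then $\mathbb P(X_{t_j}\in Y_j)\to0$.

### 3.2 Resistance of a valley

To identify the limit, we measure how poorly a connected sublevel set can conduct. For regularity $s$, let $r_k=2^{-k/\min(s,2)}$. We write $\phi_E$ for the mean of $\phi$ over $E$.

**Definition 4.** Let $x,y$ lie in a compact connected set $K\subset\{f\le h\}$. A sequence $(R_k)$ is a *resistance bound* if the following holds for some $C$. For all large $k$, there are sets $E\subset B(x,3r_k)$ and $E'\subset B(y,3r_k)$, of volume at least $r_k^n/C$, such that
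$$|\phi_E-\phi_{E'}|^2\le R_k\int_{\{f\le h+C2^{-k}\}}|\nabla\phi|^2dx\qquad\text{for all }\phi\in H^1_{\rm loc}. \tag{3}$$

**Lemma 3.** Let $n\ge2$, $s\in[1,2]$ and $f\in\mathcal F_s(D)$. There is a resistance bound $R_k=v_k2^{2k(n-1)/s}$ with $\sum_kv_k<\infty$.

Chaining local Poincaré inequalities along a path is classical [8]. The additional point is the summability of $v_k$, which says that obstacles at different scales must share a finite volume.

**Lemma 4.** Let $n\ge2$ and $f\in\mathcal F_\infty(D)$. There is a resistance bound $R_k=C2^{k(n-1)/2}$.

The proof uses Yomdin's method of approximating a smooth function by polynomials on small boxes [17]. The next lemma stretches Peano's curve [13] into a labyrinth that shows Lemma 3 is sharp.

**Lemma 5.** Let $n\ge2$ and $27\le T\le L\le T^2$. There are a polygonal path $\gamma\subset[0,T]\times[0,L]^{n-1}$ from $\{x_1=0\}$ to $\{x_1=T\}$ and a Borel function $\theta:\Gamma\to[0,1]$, where $\Gamma=\{x_1\le0\}\cup\gamma\cup\{x_1\ge T\}$, with the following properties. The function $\theta$ equals $1$ on the first half-space and $0$ on the second, and
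$$|\theta(y)-\theta(y')|\le C(n)\,\frac{(1+|y-y'|)^{4n}}{TL^{n-1}}\qquad(y,y'\in\Gamma). \tag{4}$$

### 3.3 Weak convergence to the global minimum

**Theorem 6 (main theorem).** Let $n\ge2$, $s\in[1,2]$ and $D>0$. Put
$$\kappa=1+\frac{2(n-1)}s,\qquad A_k=\int_{I_k}\beta(t)^{-\kappa}e^{-D\beta(t)}dt .$$
A schedule is universal for $\mathcal F_s(D)$ if and only if
$$\sum_{k\ge1}\sqrt{A_k}=\infty. \tag{5}$$
If (5) fails, there is a globally Lipschitz $f\in\mathcal F_s(D)$ with a unique minimizer for which no initial law leads to success.

For smooth objectives, which are those considered in [5] and [14], the criterion takes a different form.

**Theorem 7.** Let $n\ge1$ and $D>0$. A schedule is universal for $\mathcal F_\infty(D)$ if and only if
$$\int_0^\infty\beta(t)^{-(n+1)/2}e^{-D\beta(t)}dt=\infty. \tag{6}$$
A single globally Lipschitz $f\in\mathcal F_\infty(D)$ with a unique minimizer defeats every schedule violating (6), from every initial law. For $n=1$, (6) is also the criterion for each $\mathcal F_s(D)$, $s\in[1,2]$.

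The schedules in [5, Theorem 1] become $\beta(t)\sim c^{-1}\log t$ on the time scale of (1), with $c$ larger than the depth of $f$. They satisfy (5) and (6) for every $D<c$, so that theorem is a special case.

## 4 Results for explicit schedules

We first consider the three-term logarithmic schedules that also appear in [16].

**Corollary 8.** Let $n\ge2$, and suppose that for large $t$
$$D\beta(t)=\log t-a_1\log\log t+a_2\log\log\log t .$$
The schedule is universal exactly when $a_1>a_1^*$, or $a_1=a_1^*$ and $a_2\le a_2^*$, with the following values.

| Objectives of depth at most $D$ | $a_1^*$ | $a_2^*$ |
|---|---|---|
| Locally Lipschitz | $2(n-1)$ | $2$ |
| Locally $(s-1)$-Hölder gradient | $2(n-1)/s$ | $2$ |
| Locally Lipschitz gradient | $n-1$ | $2$ |
| $C^\infty$ | $(n-1)/2$ | $1$ |

In particular, $D\beta(t)=\log t$ satisfies Hajek's condition but is not universal, even for smooth objectives.

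The schedule $Q_p^{-1}(t)=C_o/\log(t+2)$ of [14] makes $\beta$ proportional to $\log^2(t+2)$, which violates (6). It therefore fails on the objective of Theorem 7 for every $C_o$. The correct order of $Q_p^{-1}$ is $(\log t)^{-1/2}$.

For quantized resolutions, the criterion prescribes how long each level must be held.

**Corollary 9.** Let $n\ge2$ and $s\in[1,2]$. Let $Q_p(t)=\eta b^{\bar h(t)}$, where $b>1$ and the integer-valued function $\bar h\uparrow\infty$ spends time $\tau_j$ at the value $j$. Put $\beta_j=2\eta^2b^{2j}/C_q$. The schedule is universal for $\mathcal F_s(D)$ if and only if
$$\sum_j\big(\tau_j\beta_j^{-\kappa}e^{-D\beta_j}\big)^{1/2}=\infty .$$
Moreover, there is no function $\Psi\ge0$ for which universality is equivalent to $\int\Psi(\beta(t))dt=\infty$.

## 5 Conclusion

We have characterized the universal monotone schedules for Lipschitz, Hölder-gradient and smooth objectives of given depth. The criteria are exact for each class, although a particular objective may tolerate faster cooling. The results concern the SDE (1), which is the hypothesis of the main theorem of [14]. We make no claim that the discrete search in [14] follows this SDE. We have not determined where, for $2<s<\infty$, the series test gives way to the integral test.

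# Appendix

## A Notations

The Lebesgue measure of $E$ is $|E|$, and $B(x,r)$ is the open ball. The sets $2B$ and $3Q$ are concentric dilates. An *$r$-chain* is a finite sequence of points with steps of length at most $r$. Constants $c,C>0$ may change from line to line. They never depend on $k$, $t$ or $\phi$.

## B Auxiliary results

We use the following published facts.

**(F1)** [2, §6.4] For a locally bounded Borel drift and diffusion matrix $\beta(t)^{-1}I$, with $\beta$ and $1/\beta$ locally bounded, the marginals have a jointly continuous density on $(0,\infty)\times\mathbf R^n$, with $\nabla p\in L^2_{\rm loc}$. In our case it is a weak solution of $\partial_tp=\operatorname{div}(\beta^{-1}\nabla p+p\nabla f)$.

**(F2)** [10, §57] If $K\subset\mathbf R^n$ is closed and connected, each component of its complement has connected boundary. This is the unicoherence of $\mathbf R^n$.

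**(F3)** [12] On a bounded convex domain $\Omega$, $\int_\Omega|\phi-\phi_\Omega|^2\le C(n)(\operatorname{diam}\Omega)^2\int_\Omega|\nabla\phi|^2$.

**(F4)** [17, Ch. 4] Let $Q$ be a closed box and $P$ a polynomial of degree at most $q$. Then $Q\cap\{P\le0\}$ has at most $C(n,q)$ components. Any two points of a component are joined within it by a curve of length at most $C(n,q)\operatorname{diam}Q$.

**(F5)** [15, Ch. VI, Theorem 2] Let $Z$ be closed and $d=\operatorname{dist}(\cdot,Z)$. Off $Z$ there is a smooth function $\Delta$ with $cd\le\Delta\le Cd$ and $|\nabla^j\Delta|\le C_jd^{1-j}$.

## C Proofs for Section 3.1

### C.1 Proof of Lemma 1

First let $\chi$ have compact support. The function $g(p,w)=pw/(p+w)$ satisfies $\partial_pg=(1+p/w)^{-2}$ and $0\le\partial_wg\le1$.

Partition $[t_1,t_2]$. On each subinterval, freeze the value of $\beta$ used in $w$ at the left endpoint. When this value is updated, $w$ does not decrease on $\{f\le a\}$. On $\{f>a\}$, $g$ falls by at most the fall in $w$. Thus an update does not decrease $G_\chi-V$.

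Between updates, $V$ is constant. By (F1), $p$ is locally bounded, $p\in L^2_tH^1_x$ locally, and $\partial_tp\in L^2_tH^{-1}_x$ locally. The chain rule therefore gives
$$\frac{d}{dt}G_\chi=-\int\nabla(\chi^2\partial_pg)\cdot(\beta^{-1}\nabla p+p\nabla f)\,dx .$$
The integrand is bounded by $C(1+|\nabla p|^2)$ on the support of $\chi$. As the mesh tends to zero, the frozen values converge to $\beta(t)$ for almost every $t$. By dominated convergence, $[G_\chi-V]_{t_1}^{t_2}$ is at least the time integral of this expression evaluated with the true $w_t$.

With the true weight, $\partial_pg=\phi^4$ and $\beta^{-1}\nabla p+p\nabla f=-2\beta^{-1}w\phi^{-3}\nabla\phi$. The expression becomes
$$\beta^{-1}\int\big(8\chi^2|\nabla\phi|^2+4\chi\phi\,\nabla\chi\cdot\nabla\phi\big)w\,dx .$$
Now $\phi\le1$ and $4uv\le4u^2+v^2$ give (2).

For general $\chi$, multiply by $1$-Lipschitz cutoffs that equal $1$ on larger and larger balls. Since $w_t\le Ce^{-\alpha f}$ on $[t_1,t_2]$, dominated convergence and Fatou's lemma give (2) in the limit. ∎

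### C.2 Proof of Theorem 2

Fix $t_0>0$ with $\beta(t_0)>\alpha$, and take $\chi=1$. By Lemma 1, $G_1-V$ is nondecreasing after $t_0$. Since $g\le\min(p,w)$,
$$G_1(t)-V(t)\le\mathbb P(f(X_t)\le a). \tag{7}$$

*Tightness.* Choose $\lambda=e^{-\alpha a}$ and let $a\to\infty$. Then $w_{t_0}\to\infty$ pointwise, so $G_1(t_0)\to1$. Also $V(t_0)\le\int_{\{f>a\}}e^{-\alpha f}\to0$. By (7), the family $(X_t)_{t\ge t_0}$ is tight.

*Small sets.* Fix $R$ and let $L$ bound $|\nabla f|$ on $B(0,R+1)$. Put $t'=t-1/\beta(t)$. Started in $B(0,R)$ at time $t'$, the process leaves $B(0,R+1)$ before time $t$ with probability $o(1)$, uniformly in the starting point. Until it leaves, it agrees with the diffusion whose drift is set to zero outside $B(0,R+1)$.

On $[t',t]$, the Girsanov density of that diffusion relative to the driftless one has second moment at most $\exp(\int_{t'}^tL^2\beta/2)\le e^{L^2/2}$. The driftless endpoint is Gaussian with variance at least $2\beta(t)^{-2}$ in each coordinate. By Cauchy–Schwarz,
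$$\mathbb P(X_t\in Y)\le\mathbb P(|X_{t'}|\ge R)+o(1)+e^{L^2/4}\big(\beta(t)^n|Y|\big)^{1/2}.$$
Together with tightness, this proves the second assertion.

*Convergence in law.* Take $\lambda=1$. Then $V(t)\to0$, so $G_1(t)$ has a limit. Let $a'<a$. The set $\{p_t>\beta(t)^{n+1}\}$ has volume at most $\beta(t)^{-n-1}$, and hence probability $o(1)$. On the rest of $\{f\le a'\}$, we have $p_t/w_t\to0$ uniformly. With (7), this yields
$$\limsup_t\mathbb P(f(X_t)\le a')\le\lim_tG_1(t)\le\liminf_t\mathbb P(f(X_t)\le a).$$
This holds for all $a'<a$, so all subsequential limit laws coincide. ∎

## D Proofs for Section 3.2

### D.1 Proof of Lemma 3

Write $r=r_k$, $d=\operatorname{dist}(\cdot,K)$ and $K_r=\{d\le r\}$. The set $K_r$ is compact and connected.

*A short chain.* Each component of $[x,y]\setminus K_r$ is an open segment inside one component $U$ of $\mathbf R^n\setminus K_r$. Its endpoints lie in $\partial U\subset\{d=r\}$, which is connected by (F2). They are therefore joined by an $r$-chain in $\{d=r\}$. Only finitely many of these segments are longer than $r$, and each of the others can be crossed in one step. Hence an $r$-chain joins $x$ to $y$ within
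$$([x,y]\cap K_r)\cup\{d=r\}.$$

Let $z_0,\dots,z_N$ be such a chain with $N$ minimal. Then $|z_i-z_j|>r$ whenever $|i-j|\ge2$, so the balls $B(z_i,r/2)$ with indices of equal parity are disjoint. At most $C/r$ of the points lie on $[x,y]$. The balls around the others lie in $\{r/2<d<3r/2\}$. Thus
$$Nr^n\le C\big(r^{n-1}+|\{r/2<d<3r/2\}|\big)=:v_k .$$
As $k$ varies, these shells have bounded overlap and stay in a bounded set. Since $n\ge2$, we obtain $\sum v_k<\infty$.

*The inequality.* Let $x_i\in K$ be a point nearest to $z_i$. Then $x_0=x$, $x_N=y$ and $|x_i-x_{i+1}|\le3r$. There is an affine function $\Lambda_i$, constant if $s=1$, with $\Lambda_i(x_i)=f(x_i)$ and $|f-\Lambda_i|\le Cr^s$ on $B(x_i,4r)$.

The set $E_i=B(x_i,r)\cap\{\Lambda_i\le f(x_i)\}$ contains a half-ball, and $f\le h+Cr^s$ on it. Hence $\Lambda_i\le h+2Cr^s$ on $E_i\cup E_{i+1}$, and so also on its convex hull $\Omega_i$. It follows that $f\le h+3Cr^s$ on $\Omega_i$. By (F3),
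$$|\phi_{E_i}-\phi_{E_{i+1}}|^2\le Cr^{2-n}\int_{\Omega_i}|\nabla\phi|^2 .$$
The sets $\Omega_i\subset B(z_i,5r)$ have bounded overlap. Summing and applying Cauchy–Schwarz gives (3) with constant $CNr^{2-n}\le Cv_kr^{2-2n}$. Since $r^s=2^{-k}$, the lemma follows. ∎

### D.2 Proof of Lemma 4

Subtract a constant so that $h=0$. By density, we may assume that $\phi$ is smooth. Put
$$r=r_k=2^{-k/2},\qquad\rho=r^{2/3},\qquad\mu_0=r^{1/5}.$$
All constructions take place in a fixed ball, where each derivative of $f$ is bounded. We take $k$ large.

*Step 1: a curve.* Cover $K$ by $Cr^{-1/10}$ closed cubes of side $r^{1/(10n)}$. On each, the Taylor polynomial $P$ of degree $20n$ differs from $f$ by at most $r^2$. The components of the sets $\{P\le r^2\}$ within these cubes form a finite closed cover of $K$.

Since $K$ is connected, a sequence of distinct components, each meeting the next, leads from $x$ to $y$. By (F4), a curve $\gamma\subset\{f\le2r^2\}$ of length at most $Cr^{-1/10}$ joins $x$ to $y$. Let $\mathcal Q$ be the family of closed grid cubes of side $\rho$ that meet $\gamma$. Then $\#\mathcal Q\le Cr^{-1/10}/\rho$.

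*Step 2: few cubes contain a narrow valley.* Let $\sigma(z)$ be the second smallest absolute value of an eigenvalue of $\nabla^2f(z)$, counting multiplicity. For $Q\in\mathcal Q$, let $z_Q$ minimize $|\nabla f|$ on $Q$. Call $Q$ *steep* if $|\nabla f(z_Q)|>\mu_0\rho$. Set $\mu_Q=\mu_0$ if $Q$ is steep, and $\mu_Q=\max\{\mu_0,\min(1,\sigma(z_Q))\}$ otherwise. We claim that
$$\sum_{Q\in\mathcal Q}\rho\sqrt{\mu_Q}\le C. \tag{8}$$

The cubes with $\mu_Q=\mu_0$ contribute at most $C$, by Step 1. By summation over dyadic $\mu$, it suffices to prove
$$\#\{Q:\mu_Q>\mu\}\le C\mu^{-1/4}/\rho\qquad(\mu_0\le\mu\le\mu_1), \tag{9}$$
where $\mu_1$ is a small fixed constant. Note that $\rho\le\mu^3$.

Let $Z=\{z_Q:\mu_Q>\mu\}$. Each $z\in Z$ satisfies $|\nabla f(z)|\le\mu\rho$ and $\sigma(z)>\mu$. Let $e$ be a unit eigenvector of $\nabla^2f(z)$ for its eigenvalue of least modulus. Choose a coordinate $i=i(z)$ with $|e_i|\ge n^{-1/2}$. If $u^\perp$ is the part of a vector $u$ orthogonal to $e$, then
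$$|u|\le2\sqrt n\,(|u^\perp|+|u_i|),\qquad|\nabla^2f(z)u|\ge\mu|u^\perp| .$$
Taylor's formula gives, for a small constant $c$,
$$|\nabla f(z+u)|\ge c\mu|u|-2\mu\rho\qquad\text{if }|u_i|\le\rho,\ |u|\le c\mu. \tag{10}$$

For each $i$, cover the fixed ball by $C\mu^{-1/4}/\rho$ boxes with side $\rho$ in direction $i$ and side $\mu^{1/(4n)}$ in the other directions. On such a box, the Taylor polynomial $\Pi$ of $\nabla f$ of degree $12n$ has error at most $\mu^3$. Let $S$ be the part of the box where $|\Pi|^2\le4\mu^6$. It contains all points of $Z$ in the box, and $|\nabla f|\le3\mu^3$ on it. By (F4), it has at most $C$ components.

Suppose a component contains $z\in Z$ with $i(z)=i$. For small $\mu_1$, (10) shows that $S$ misses the sphere of radius $c\mu$ about $z$. The component therefore lies in $B(z,c\mu)$. By (10) again, all its points of $Z$ are within $3\rho/c$ of $z$. Thus $Z$ is covered by $C\mu^{-1/4}/\rho$ balls of radius $C\rho$. This proves (9), and hence (8).

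*Step 3: local averages.* For $\tau>0$, put $e_\tau(g)=2g/\max(|g|,\tau)$. This map is bounded by $2$ and is $(2/\tau)$-Lipschitz. For $|v|\le1$,
$$g\cdot(v-e_\tau(g))\le\tau,\qquad\text{and}\qquad g\cdot(v-e_\tau(g))\le-|g|\ \text{ if }|g|\ge\tau. \tag{11}$$

Let $\Phi(z)$ be the mean of $\phi$ over $B(z-re_r(\nabla f(z)),r)\subset B(z,3r)$. The center of this ball is a $C$-Lipschitz function of $z$. By (11), $f\le f(z)+Cr^2$ on the ball.

All curves below lie in $\{f\le Cr^2\}$. Let $\Omega=\{f\le C'r^2\}$ with $C'$ large enough. The variation of $\Phi$ along any such curve is then at most $C$ times the arclength integral of $\sqrt M$, where
$$M(z)=r^{-n}\int_{B(z,3r)\cap\Omega}|\nabla\phi|^2 .$$

*Step 4: the estimate in one cube.* Fix $Q\in\mathcal Q$. Put
$$\mu=\mu_Q,\qquad\ell=r/\sqrt\mu\in[r,r^{9/10}],\qquad\mathcal I_Q=\int_{3Q\cap\Omega}|\nabla\phi|^2 .$$
Let $P$ be the quadratic Taylor polynomial of $f$ at $z_Q$, so that $|f-P|\le Cr^2$ on $3Q$. For a suitable $C$, the set $S_Q=Q\cap\{P\le Cr^2\}$ contains $\gamma\cap Q$.

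Let $z,z'$ lie in one component of $S_Q$. Join them by a shortest curve $\zeta$ in $S_Q$, parametrized by arclength. By (F4), its length is at most $C\rho$. Its length inside any axis-parallel cube $Q'$ of side $12\ell$ is at most $C\ell$. Indeed, $S_Q\cap Q'$ has at most $C$ components, and by minimality and (F4), $\zeta$ has length at most $C\ell$ between its first and last visits to each of them.

Choose a subspace $\mathcal V$ and a number $\tau$ as follows, and let $g$ be the orthogonal projection of $\nabla P$ onto $\mathcal V$.

- If $Q$ is steep, take $\mathcal V=\mathbf R^n$ and $\tau=\ell$. On $Q$ we have $|g|\ge\mu_0\rho-C\rho^2\ge r^{13/15}/2$, so $|g|/\ell\to\infty$ uniformly.
- Otherwise, let $\mathcal V$ be spanned by eigenvectors for the two eigenvalues of $\nabla^2P$ of least modulus, and take $\tau=\mu\ell$. These eigenvalues have modulus at most $C\mu$, so $g$ is $C\mu$-Lipschitz.

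For $v$ in the unit ball of $\mathcal V$, put $u_v(t)=\ell\big(v-e_\tau(g(\zeta(t)))\big)$. In both cases $u_v$ is $C$-Lipschitz and $|u_v|\le3\ell$. Moreover,
$$P(\zeta+\xi u_v)\le P(\zeta)+Cr^2\qquad(0\le\xi\le1).$$
To see this, use (11). In the first case the increment is at most $\xi(-\ell|g|+C\ell^2)\le0$. In the second it is at most $\ell\tau+C\mu\ell^2\le Cr^2$.

We may therefore join $z$ to $z'$ within $\{f\le Cr^2\}$ by a segment, the curve $\zeta+u_v$, and another segment. The two segments change $\Phi$ by at most $C\ell r^{-n/2}\mathcal I_Q^{1/2}$.

Now choose $v$ uniformly at random. Since $\dim\mathcal V\ge2$, a given point lies in $B(\zeta(t)+u_v(t),3r)$ with probability at most $C(r/\ell)^2$. This probability is zero unless the point is within $6\ell$ of $\zeta(t)$. The local length bound on $\zeta$ gives
$$\mathbb E\int M(\zeta(t)+u_v(t))\,dt\le Cr^{-n}(r/\ell)^2\,\ell\,\mathcal I_Q .$$
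By Cauchy–Schwarz, and because $\ell^3\le\rho r^2$,
$$|\Phi(z)-\Phi(z')|^2\le C\Big(\ell^2r^{-n}+\frac{\rho\, r^{2-n}}{\ell}\Big)\mathcal I_Q\le C\rho\sqrt{\mu_Q}\;r^{1-n}\,\mathcal I_Q. \tag{12}$$

*Step 5: summation.* The interval $\Phi(\gamma)$ is covered by the images of the components of the sets $S_Q$, and each $S_Q$ has at most $C$ components. By (12), Cauchy–Schwarz, (8) and the bounded overlap of the cubes $3Q$,
$$|\Phi(x)-\Phi(y)|^2\le Cr^{1-n}\Big(\sum_Q\rho\sqrt{\mu_Q}\Big)\sum_Q\mathcal I_Q\le Cr^{1-n}\int_\Omega|\nabla\phi|^2 .$$
This is (3) with $R_k=C2^{k(n-1)/2}$. ∎

### D.3 Proof of Lemma 5

Choose $m$ with $T/27<3^m\le T/9$. Let $M$ be the largest odd integer with $3M3^m\le L$. The grid
$$\{0,\dots,3^m-1\}\times\{0,\dots,M3^m-1\}^{n-1}$$
has $N$ points, where $cTL^{n-1}\le N\le L^n\le T^{2n}$.

*Peano's order.* We order the grid from the origin to the opposite corner, so that consecutive points are neighbors and each triadic cube of side $3^l$, $l\le m$, is an interval of the order.

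A lattice box with odd sides has a snake order between these corners. The first coordinate runs fastest, and coordinate $i$ runs upward exactly when the later coordinates have even sum. When coordinate $i$ changes, each earlier coordinate is at an end of its range, and hence even.

Given a suitable path through a cube of side $3^l$, replace each point $z$ of the snake by a copy of it. Reflect the copy in each coordinate $i$ for which $\sum_{j\ne i}z_j$ is odd. A step of the snake in direction $i$ switches every reflection except the $i$th, and the $i$th is absent exactly when the step is upward. Each copy therefore ends next to the start of the following one. Apply this construction $m$ times with the box $3\times\dots\times3$, and then once with the box $1\times M\times\dots\times M$.

*Stretching.* Put $S(J)=\sum_{j=1}^J2^{\nu(j)}$, where $\nu$ is the $3$-adic valuation. Then $S(J)\le\sum_{l\ge0}2^lJ/3^l=3J$. Apply $S$ to each coordinate, and translate by $T/3$ in the first. We obtain ordered points
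$$y_1,\dots,y_N\in[T/3,2T/3]\times[0,L]^{n-1}.$$
Join consecutive points by segments. Join $y_1$ to $\{x_1=0\}$ and $y_N$ to $\{x_1=T\}$ parallel to the first axis. This defines $\gamma$. Set $\theta(y_i)=(N-i)/(N-1)$, give $\theta$ the prescribed values on the half-spaces, and interpolate linearly on each segment.

*The estimate.* Grid points in different triadic cubes of side $3^l$ have images at least $2^l$ apart. Let $i\ne j$ and $d=|y_i-y_j|$.

If the smallest triadic cube containing both grid points has side $3^l$ with $l\le m$, then $d\ge2^{l-1}$, so $|i-j|\le3^{nl}\le(2d)^{2n}$. Otherwise $d\ge2^m\ge c\sqrt T$, so $|i-j|\le T^{2n}\le Cd^{4n}$. This proves (4) for the points $y_i$.

If one point lies in a half-space and the two values of $\theta$ differ, the points are at least $T/3$ apart. Then (4) follows from $TL^{n-1}\le T^{2n}$.

Finally, the projections of two segments of $\gamma$ onto any axis are either disjoint or share an endpoint. The distance between the segments is therefore attained at endpoints. Since $\theta$ varies by at most $1/(N-1)$ on a segment, (4) holds on all of $\Gamma$. ∎

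## E Proofs for Section 3.3

### E.1 Sufficiency in Theorems 6 and 7

If $n=1$, take $s=1$. Then $K\supset[x,y]$, and Cauchy–Schwarz on the $r_k$-neighborhood of $[x,y]$ gives the resistance bound $R_k=C$. For $n\ge2$ we use Lemma 3 or Lemma 4.

*A finite cover.* Fix $0<\delta<\delta'$. Cover $\{\delta\le f\le\delta'\}$ by finitely many closed balls $B_i$ such that $a_i=\min_{B_i}f>0$ and $f\le a_i+D/2$ on $2B_i$. Choose $x_i\in B_i$ with $f(x_i)=a_i$.

For each $\varepsilon>0$, the component of $x_i$ in the compact set $\{f\le a_i+D+\varepsilon\}$ meets $\{f=0\}$. The intersection of these nested components is a compact connected subset of $\{f\le a_i+D\}$. It contains $x_i$ and a global minimizer $y_i$.

Let $R_k\ge1$ be a common resistance bound for these finitely many pairs, of the form stated above. Then
$$\sum_k\frac1{R_k}\int_{I_k}\beta^{-1}e^{-D\beta}dt=\infty. \tag{13}$$
In Theorem 7 this follows directly from (6). In Theorem 6 the sum is at least $\sum A_k/v_k$, which diverges because
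$$\Big(\sum\sqrt{A_k}\Big)^2\le\sum v_k\,\sum\frac{A_k}{v_k}.$$

*A sequence of good times.* Define $w^i$ and $\phi^i$ as in Section 3.1, with $a=a_i$ and $\lambda=1$. Put $\mathcal E(t)=\sum_i\int|\nabla\phi^i_t|^2w^i_t\,dx$. Lemma 1 with $\chi=1$ gives $\int_{t_0}^\infty\mathcal E/\beta\,dt<\infty$.

Comparing with (13), we find times $t_j\to\infty$, with $t_j\in I_{k_j}$ and $p_{t_j}\in H^1_{\rm loc}$, such that
$$R_{k_j}e^{D\beta(t_j)}\mathcal E(t_j)\to0. \tag{14}$$

*Each ball empties.* Work along this sequence, fix $i$, and drop the indices. On $\{f\le a+D+C2^{-k}\}$ we have $w\ge ce^{-D\beta}$. Thus (3) and (14) give $\phi_E-\phi_{E'}\to0$.

For large $k$ we have $f\le a/2$ on $E'$. Since $1-\phi\le p/w$,
$$1-\phi_{E'}\le Cr_k^{-n}e^{-a\beta/2}\to0 .$$
Hence $\phi_E\to1$.

On $2B$ we have $w\ge e^{-D\beta/2}$. By (F3) and (14),
$$\int_{2B}|\phi-\phi_{2B}|^2\le Ce^{D\beta/2}\mathcal E\le Ce^{-D\beta/2}. \tag{15}$$
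Since $E\subset2B$ and $|E|\ge c\beta^{-n}$, it follows that $\phi_{2B}\to1$.

Fix $\varepsilon>0$ and let $Y=B\cap\{p>\varepsilon\}$. Since $w\le1$ on $B$, we have $\phi\le(1+\varepsilon)^{-1/2}$ on $Y$. By (15), $|Y|=O(e^{-D\beta/2})$. Theorem 2 now gives $\limsup_j\mathbb P(X_{t_j}\in B)\le\varepsilon|B|$.

Therefore $\mathbb P(\delta\le f(X_{t_j})\le\delta')\to0$, and the limit law in Theorem 2 gives no mass to $(\delta,\delta')$. Since $\delta$ and $\delta'$ are arbitrary, that law is concentrated at $0$. ∎

### E.2 Necessity in Theorems 6 and 7

*A family of landscapes.* Write $x=(x_1,x')$. For $n=1$, omit all terms involving $x'$. Choose smooth globally Lipschitz functions as follows.

- $g_1$ decreases to $1$ on $(-\infty,-3]$ and equals $1$ on $[-3,-2]$. It increases to $1+D$ on $[-2,-1]$ and equals $1+D$ on $[-1,2]$. It then decreases to its only zero at $3$, and increases afterwards. It grows linearly at $\pm\infty$.
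- $g_2(x')\ge0$ is radially nondecreasing, vanishes for $|x'|\le n$, and grows linearly.
- $\psi:\mathbf R\to[0,D]$ is supported in $[0,1]$ and equals $D$ on $[1/3,2/3]$.

With $\omega(x')=|x'|^2/(1+|x'|^2)$, set
$$f=g_1(x_1)+g_2(x')+\psi(x_1-\tfrac52)\,\omega(x')+F(x).$$
Here $F:\mathbf R^n\to[0,D]$ is Lipschitz and supported in $\{0\le x_1\le1\}$. We require that, for every $\varepsilon>0$, some path in $\{|x'|\le n,\ F\le\varepsilon\}$ crosses this slab.

The function $f$ is globally Lipschitz, satisfies Assumption 1 with $\alpha=1$, and has the unique minimizer $(3,0)$.

Its depth is at most $D$. If $x_1\ge0$, move $x'$ radially to $0$ and then move $x_1$ to $3$. Along this path $f-F$ never increases. If $x_1<0$, then $f(x)\ge1$. Move to the axis, follow it to the slab, use the crossing path, and return to the axis within $\{x_1=1\}$. The height reached is at most $\max(f(x),1+D+\varepsilon)$.

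*A trapping criterion.* Suppose that, for large $k$, there are Lipschitz functions $\chi_k:\mathbf R^n\to[0,1]$, equal to $1$ for $x_1\le-1$ and to $0$ for $x_1\ge2$, such that
$$\sum_kJ_k\int_{I_k}\beta^{-1}e^{-D\beta}dt<\infty,\qquad J_k:=\int|\nabla\chi_k|^2e^{-2^kF-g_2}dx. \tag{16}$$
We show that no solution succeeds.

Take $a=1$, and let $T_k=\inf\{t:\beta(t)\ge2^k\}$. Apply Lemma 1 on $[T_k,T_{k+1}]$ with $\chi_k$. The negative term in (2) is at most $\lambda$ times the $k$th term of (16). Replacing $\chi_k$ by $\chi_{k+1}$ at time $T_{k+1}$ changes $G$ by at most
$$\int_{\{-1\le x_1\le2\}}w_{T_{k+1}}\,dx\le C\lambda e^{-D2^k}.$$
Also $V(T_k)/\lambda\to0$, and every $\chi_k$ vanishes on $\{f<1\}$. Summing, we find $\varepsilon_k\to0$, independent of $\lambda$, such that
$$\mathbb P(f(X_t)\ge1)\ge G_{\chi_k}(T_k)-\lambda\varepsilon_k\qquad(t\ge T_k).$$

Let $U=[-3,-2]\times\{|x'|\le n\}$, on which $f=1$. Fix a large $k$ with $\varepsilon_k<|U|/4$. By Girsanov's theorem, $p_{T_k}>0$ almost everywhere. Hence
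$$\lambda^{-1}G_{\chi_k}(T_k)\ge\int_U\frac{p_{T_k}}{p_{T_k}+\lambda}\,dx\longrightarrow|U|\qquad(\lambda\downarrow0).$$
For a small fixed $\lambda$, we conclude that $\mathbb P(f(X_t)\ge1)\ge\lambda|U|/4$ for all $t\ge T_k$.

*The smooth example.* Take $F=\psi(x_1)\omega(x')$, which vanishes on the axis. Let every $\chi_k$ be the function of $x_1$ that falls linearly from $1$ to $0$ on $[1/3,2/3]$. There $F\ge\frac D2\min(|x'|^2,1)$, so $J_k\le C2^{-k(n-1)/2}$. Thus (16) holds whenever (6) fails. This $f$ does not depend on the schedule and belongs to every $\mathcal F_s(D)$. Theorem 7 follows.

*The rough example.* Let $n\ge2$ and $s\in[1,2]$, and suppose that (5) fails. Put
$$v_k=\sqrt{A_k}+k^{-2},\qquad z_k=\sum_{k_0\le j<k}v_j .$$
Choose $k_0$ so large that $z_\infty\le1$ and Lemma 5 applies with $T=v_k/r_k$ and $L=1/r_k$ for every $k\ge k_0$.

Scale the set $\Gamma$ of Lemma 5 by $r_k$, and translate it by $z_k$ in the first coordinate. We obtain
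$$\Gamma_k=\{x_1\le z_k\}\cup\gamma_k\cup\{x_1\ge z_{k+1}\},\qquad\gamma_k\subset[z_k,z_{k+1}]\times[0,1]^{n-1},$$
together with a function $\theta_k$ on $\Gamma_k$. Let $Z=\bigcap_{k\ge k_0}\Gamma_k$ and $d=\operatorname{dist}(\cdot,Z)\le1$. With $\Delta$ from (F5), define $F=c\Delta^s$ off $Z$ and $F=0$ on $Z$, where $c$ is small enough that $F\le D$.

Off $Z$ we have $|\nabla F|\le Cd^{s-1}$ and $|\nabla^2F|\le Cd^{s-2}$. Thus $F$ is Lipschitz. For $s>1$, its gradient vanishes on $Z$ and is $(s-1)$-Hölder: use the second bound when $|x-y|\le d(x)/2$, and the first otherwise.

To cross the slab, follow $\gamma_{k_0},\dots,\gamma_{k-1}$, connecting them inside the hyperplanes $\{x_1=z_j\}\subset Z$. Then continue parallel to the first axis. On this path $d\le z_\infty-z_k$, which tends to $0$ as $k\to\infty$. Hence $f\in\mathcal F_s(D)$.

Let $\pi_k$ be a Borel nearest-point map onto $\Gamma_k$. Let $\chi_k$ be the convolution of $\theta_k\circ\pi_k$ with a standard mollifier supported in $B(0,r_k)$. Since $Z\subset\Gamma_k$, points $y,y'\in B(x,r_k)$ satisfy $|\pi_ky-\pi_ky'|\le2d(x)+4r_k$. By (4), with $TL^{n-1}=v_kr_k^{-n}$,
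$$|\nabla\chi_k(x)|\le C\,\frac{r_k^{n-1}}{v_k}\Big(1+\frac{d(x)}{r_k}\Big)^{4n}.$$

This gradient is supported in a slab of width $v_k+2r_k\le2v_k$, and $\chi_k$ has the required values on either side. Furthermore $2^kF\ge c(d/r_k)^s$, and $(1+u)^{8n}e^{-cu^s}$ is bounded for $u\ge0$. Therefore
$$J_k\le C\,\frac{r_k^{2n-2}}{v_k}=C\,\frac{2^{-k(\kappa-1)}}{v_k}.$$
The $k$th term of (16) is at most $CA_k/v_k\le C\sqrt{A_k}$, which is summable. Theorem 6 follows. ∎

## F Proofs for Section 4

### F.1 Proof of Corollary 8

With $y=\log t$, we have $e^{-D\beta}dt=y^{a_1}(\log y)^{-a_2}dy$ and $\beta\sim y/D$. Hence $A_k$ is comparable to $2^{k(a_1-\kappa+1)}k^{-a_2}$. Likewise, the tail of the integral in (6) is comparable to $\int^\infty y^{a_1-(n+1)/2}(\log y)^{-a_2}dy$. Theorems 6 and 7 give the table. ∎

### F.2 Proof of Corollary 9

Put $u_j=\tau_j\beta_j^{-\kappa}e^{-D\beta_j}$. Each interval $[2^k,2^{k+1})$ contains a bounded number of the $\beta_j$. Thus $\sum\sqrt{A_k}$ and $\sum\sqrt{u_j}$ converge together, which proves the first assertion.

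An integral test would give fixed weights $c_j\ge0$ such that $\sum\sqrt{u_j}$ and $\sum c_ju_j$ always converge together. If the $c_j$ are bounded, the choice $u_j=j^{-2}$ contradicts this. If they are unbounded, choose $1\le j_1<j_2<\cdots$ with $c_{j_i}\ge4^i$. Set $u_{j_i}=4^{-i}$, and $u_j=4^{-j}$ for all other $j$. Then $\sum\sqrt{u_j}<\infty$ while $\sum c_ju_j=\infty$. In both cases $\tau_j\to\infty$, so these sequences define schedules. ∎
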